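# On Planning while Learning without Dead Ends

Claude

*Autonomous unpublished manuscript*

## Abstract

In Planning while Learning, an agent must reach a goal in an environment that follows one of $s$ possible behaviors. Safra and Tennenholtz showed that finding a plan is NP-hard even for deterministic behaviors. For stochastic behaviors it is PSPACE-hard.

We show that nearly optimal plans can be computed when the agent can recover from its mistakes, for example by a reset. For any list of $s$ Markov decision processes with a reset, we come within a factor $O(\log^2 s)$ of the Bayes-optimal or the minimax-optimal expected time to the goal, in quasi-polynomial time. In polynomial time the factor is $O(s^\varepsilon)$. The factors do not depend on the number of states, on the horizon, or on how hard the behaviors are to tell apart. For plans that must succeed with high probability, the exponent 2 is optimal under a standard complexity assumption.

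We also locate the threshold for $2^n$ deterministic behaviors described by circuits of size $N$. With an NP oracle, a factor $O(1+n/\log N)$ is achievable in polynomial time, while a factor $n^{1-\varepsilon}$ is PSPACE-hard.

## 1. Introduction

Imagine driving at night through a town for which you hold many conflicting maps. The roads are icy, so you do not always go where you steer, and the signs are easy to misread. You could trust one map, or make a detour to a junction on which the maps disagree. The best plan weighs every such detour against its cost, and computing it seems hopeless. However, you can always return to your hotel and start again. How much does this help?

Safra and Tennenholtz (1994) called this kind of task *Planning while Learning*. They showed that, for a list of deterministic behaviors, a plan can be written down and checked efficiently. They also showed that generating a plan is NP-hard, and so left that step to a human designer. For exponentially many behaviors even their positive result fails. They did not treat random outcomes.

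Their hardness proof uses a state from which there is no escape. We show that, without such dead ends, plan generation can be automated at a small loss in plan quality.

For stochastic systems, the agent repeatedly combines the possible behaviors into one artificial *median* behavior. It then plans in this known environment, aiming either to reach the goal or to gather evidence against the median. Such evidence always separates a substantial fraction of the pairs of real behaviors, and that cannot happen often.

Sections 2 and 3 give the framework and the computational questions. Section 4 proves the main theorem, and Section 5 the corresponding lower bound. Section 6 treats exponentially many behaviors. Section 7 discusses earlier work and the sources of our techniques.

## 2. The Basic Framework

Consider a vehicle that must cross a region whose map is one of several candidates. Its movements and sensor readings are unreliable, but it can be recalled to its base. Or consider a technician who must start a machine that has one of several faults. Each fault changes the probabilities of the machine's responses, perhaps only slightly, and the machine has a reset button. In both cases mistakes cost time, but none is fatal.

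**Definition 2.1:** A *stochastic system* consists of a set of $t$ observable states, a finite set of actions, a set of goal states, an initial non-goal state $q_0$, and $s\ge2$ *behaviors* $P_1,\dots,P_s$. A behavior assigns a distribution of next states to each state and action. One behavior is the actual one. It is fixed, and hidden from the agent.

**Definition 2.2:** A *plan* chooses an action, possibly at random, as a function of the history. We write $T_i(\pi,q)$ for the expected number of actions that plan $\pi$ takes to reach a goal from $q$ under $P_i$. The *minimax cost* of $\pi$ is $\max_iT_i(\pi,q_0)$. Given a prior $\nu$ with positive entries, its *Bayes cost* is $\sum_i\nu_iT_i(\pi,q_0)$.

**Definition 2.3:** A vector $(D_1,\dots,D_s)$ of real numbers is *attainable* if for each state $q$ there is a plan $\pi_q$ with $T_i(\pi_q,q)\le D_i$ for every $i$ under which $q$ can be reached. A system has *no dead ends* if it has an attainable vector. A *reset* is an action that leads from every state to $q_0$ under every behavior.

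Suppose that a system has a reset and that $\pi$ is a plan of finite cost. Then $D_i=T_i(\pi,q_0)+1$ is attainable. Hence a guarantee relative to all attainable vectors is also a guarantee relative to the optimal plan.

## 3. A Computational Study

### 3.1 Representations and Planners

We write $N$ for the size of the input. In a *moderate* representation, all states and behaviors are listed, with rational probabilities in binary. Optimal costs may still be exponential in $N$. In a *general* representation, considered in Section 6, the system is described by circuits.

A *planner* is an algorithm that receives the system and the history so far, and chooses the next action. It may keep notes between steps. Its running time may depend polynomially on the length of the history.

### 3.2 Known Results and Questions

If dead ends are allowed, no approximation of the optimal cost is feasible. Deciding whether that cost is finite is NP-hard for deterministic moderate systems (Safra & Tennenholtz, 1994). It is PSPACE-hard for stochastic ones (van der Vegt, Jansen, & Junges, 2023).

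Without dead ends, the agent can try the optimal plan of each behavior in turn, losing a factor of order $s$. Acting optimally for a behavior sampled from the posterior can lose as much. To see this, take $s$ doors, of which one opens, and a sign that names it. No plan that is optimal for a single behavior stops to read the sign.

This leaves two questions.

1. Can a planner come close to the optimal plan in every moderate stochastic system with a reset?
2. Can anything be saved when the behaviors are too many to list?

## 4. On-Line Tractability

Fix an integer $B$ with $2\le B\le s+1$, and let $L=\lceil\log_B(s+1)\rceil$. In this section, "efficiently" means in time polynomial in the size of the data and in $t^L$.

Our planners work in attempts. An *attempt with patience $D$* follows a plan from the current state. It *succeeds* on entering a goal state. After every other step it is *abandoned* with probability $1/(2D)$, so its expected length is at most $2D$. Its *trace* $\tau$ lists the states, the agent's choices, and the way it ended.

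Fix the starting state, the plan and the patience, and let $P(\tau)$ be the probability of $\tau$ under behavior $P$. We measure progress by the symmetric quantity

$$\Delta(P,P')=1-\sum_{\tau\text{ abandoned}}\sqrt{P(\tau)P'(\tau)}.$$

It is large if the attempt is likely to succeed or to distinguish $P$ from $P'$.

We first compare $\Delta$ with a quantity that accumulates step by step. For distributions $p,p'$ of the next state, put

$$z(p,p')=\frac14\sum\frac{(p-p')^2}{p+p'},\qquad h(p,p')=\frac12\sum\left(\sqrt p-\sqrt{p'}\right)^2=1-\sum\sqrt{pp'},$$

with $0/0=0$. Then $z\le h\le2z$, and $\sqrt h$ is a metric.

Give a successful trace the score 1. Give an abandoned trace the score $\min(1,\sum z)$, where the sum is over its steps and $z$ compares the two behaviors at the state and action of that step. Let $C(P,P')$ be the expected score under $P$.

**Lemma 4.1:** *$C(P,P')/6\le\Delta(P,P')\le16\,C(P,P')$.*

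**Proof:** Let
$$u=1-\mathbb E_P\Big[\mathbf 1_{\rm abandoned}\prod(1-h)\Big],$$
with the product over the steps of the trace. Since $\frac12\min(1,\sum h)\le1-\prod(1-h)\le\min(1,\sum h)$, we have $C/2\le u\le2C$. It suffices to prove

$$(1-\Delta)^3\le1-u\qquad\text{and}\qquad f(\Delta)\le8u,\quad\text{where }f(x)=x+x^2,\tag{1}$$

because these give $u/3\le\Delta\le8u$.

We may force abandonment after finitely many steps and then pass to the limit, since the length has a geometric tail under both behaviors. Define $\Delta$ and $u$ for the continuation of each partial trace, and use backward induction.

At the end of a trace, $(\Delta,u)$ is $(1,1)$ or $(0,0)$. At a choice of the agent or a toss of the abandonment coin, both quantities are averaged with the same weights. There (1) is preserved by convexity.

Consider a transition with distributions $p,p'$. Let $\Delta',u'$ be the values at the next state, and let $\mathbb E$ denote the average under $p$. Then

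$$1-\Delta=\sum\sqrt{pp'}\,(1-\Delta'),\qquad u=h+(1-h)\,\mathbb Eu'.$$

Hölder's inequality, followed by Cauchy–Schwarz and the induction hypothesis, gives

$$(1-\Delta)^3\le\mathbb E\big[(1-\Delta')^3\big]\Big(\sum p^{1/4}p'^{3/4}\Big)^2\le\mathbb E[1-u']\,(1-h)=1-u.$$

For the second inequality, let $m$ and $\sigma^2\le1/4$ be the mean and variance of $\Delta'$ under $p$. Then

$$\Delta=h+(1-h)m+\sum\sqrt p\,\big(\sqrt{p'}-\sqrt p\big)(\Delta'-m)\le h+(1-h)m+\sigma\sqrt{2h}.$$

On $[0,1]$, the function $f$ is increasing, convex and 3-Lipschitz. Also $3\sigma\sqrt{2h}\le\sigma^2+4.5h$. Hence

$$f(\Delta)\le(1-h)f(m)+\sigma^2+7.5h\le(1-h)\big(f(m)+\sigma^2\big)+8h.$$

Finally, $f(m)+\sigma^2=\mathbb Ef(\Delta')\le8\,\mathbb Eu'$, so $f(\Delta)\le8u$. ∎

Next we replace the list of behaviors by a single one. Averaging would not do. A rare behavior may shift the average slightly at every step, so that after a long run the average looks unlike all the others, although almost nothing has been learned. A median avoids this.

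**Lemma 4.2:** *Given a distribution $\mu$ on the behaviors, one can compute in polynomial time a behavior $P^\circ$ such that, for every attempt and every $i$,*
$$\sum_j\mu_j\,C(P_i,P_j)\ge\frac1{16}\,C(P_i,P^\circ).$$

**Proof:** Fix a state and an action, and let $z_{ij}$ compare $P_i$ with $P_j$ there. Since $\sqrt h$ is a metric, $z_{ik}\le4(z_{ij}+z_{jk})$.

Let $r_i$ be the least $r$ with $\mu\{j:z_{ij}\le r\}>1/2$. Choose $k$ to minimize $r_k$, and let $P^\circ$ copy $P_k$ at this state and action. We claim that, for every $i$,

$$\mu\{j:z_{ij}\ge z_{ik}/8\}\ge1/2.\tag{2}$$

Otherwise $r_k\le r_i<z_{ik}/8$. The sets defining $r_i$ and $r_k$ each have mass above $1/2$, so they share an element $j$. This gives $z_{ik}\le4(z_{ij}+z_{jk})<z_{ik}$, a contradiction.

Now fix an abandoned trace. Let $Z$ be the sum along it of the terms comparing $P_i$ with $P^\circ$. We may assume $Z>0$. Let $Z_j\le Z$ be the part of this sum contributed by steps at which $j$ belongs to the set in (2). Then $\sum_j\mu_jZ_j\ge Z/2$. The score of the trace for $(P_i,P_j)$ is at least

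$$\min(1,Z_j/8)\ge\frac{Z_j}{8Z}\min(1,Z).$$

Its average over $j$ is therefore at least $\min(1,Z)/16$. Successful traces score 1 for every pair. Taking expectations under $P_i$ completes the proof. ∎

We are left with a planning problem in a known environment. Its objective is not additive, because evidence concerning one behavior stops counting once it reaches 1. We show that a plan which remembers only $L$ earlier states does nearly as well as any other.

**Lemma 4.3:** *Let $M$ be a known decision process with $t$ states and a given starting state. Assume that its runs terminate, with expected length bounded uniformly over plans and starting states. Let $z_1,\dots,z_s$ map state-action pairs to $[0,1]$, let $\mu$ be a distribution, and put*
$$F(\pi)=\sum_i\mu_i\,\mathbb E^\pi\min\Big(1,\sum_{\rm steps}z_i\Big).$$
*One can efficiently compute a number $v\ge\frac12\sup F$ and a plan $\pi$ with $F(\pi)\ge v/(2BL)$.*

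**Proof:** Give the agent a counter $k\in\{0,\dots,s\}$, initially 0, written with $L$ digits in base $B$. The *prefixes* of $k$ are the numbers obtained by zeroing its last $\ell$ digits, for $0\le\ell<L$. A *record* consists of $k$ and, for each prefix of $k$, the state in which the counter took that value. There are at most $(s+1)t^L$ records.

Define a process $M'$ whose states are pairs $(c,q)$ of a record and a state. Its actions are pairs $(a,\beta)$, where $\beta=1$ raises the counter after the move and $\beta=0$ does not. Every prefix of $k+1$, other than $k+1$ itself, is a prefix of $k$. Thus the old record and the new state determine the new record.

Let $x(c,q,a,\beta)\ge0$ satisfy the flow equations of $M'$: at each state, outflow equals inflow, with one additional unit entering at the start. We use the standard correspondence for terminating processes (Altman, 1999). The expected visit counts of any plan solve these equations. Conversely, any solution gives the visit counts of the stationary plan that chooses actions in proportion to it. The probability $e(c)$ that record $c$ is ever formed is an affine function of $x$.

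A *block* is an interval $[k,k+B^\ell)$ with $0\le\ell<L$ and $B^\ell\mid k$. The prefixes of $k$ are prefixes of every number in the block. Each record with its counter in the block therefore *extends* a unique record with counter $k$.

Introduce variables $y_i(c,q,a)\ge0$ subject to

$$y_i(c,q,a)\le x(c,q,a,1),\qquad y_i(c,q,a)\le z_i(q,a)\sum_\beta x(c,q,a,\beta).\tag{3}$$

For every $i$, every block, and every record $c$ whose counter is the first number of that block, also require

$$\sum_{\substack{c'\text{ in the block}\\ c'\text{ extends }c}}\ \sum_{q,a}y_i(c',q,a)\le e(c).\tag{4}$$

Let $v_i$ be the sum of all the variables $y_i$. Solve the linear program that maximizes $v=\sum_i\mu_iv_i$.

To bound $v$ from below, run any plan in $M$. At each step, let alarm $i$ ring independently with probability $z_i(q,a)$. Raise the counter whenever some alarm rings for the first time, which happens at most $s$ times. The alarms can be drawn before the move, so this is a plan in $M'$. Let $y_i(c,q,a)$ be the probability that alarm $i$ first rings at $(c,q,a)$. Then (3) holds, and (4) holds because an alarm has at most one first ring. Moreover,
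$$v_i=\mathbb E\Big[1-\prod(1-z_i)\Big]\ge\tfrac12\,\mathbb E\min\Big(1,\sum z_i\Big).$$
Hence the optimum satisfies $v\ge\frac12\sup F$.

Now let $\pi$ be the stationary plan of an optimal solution, acting arbitrarily at states with no flow. Fix $i$. Whenever $\pi$ plays $(a,1)$ at $(c,q)$, *mark* the step with probability $y_i(c,q,a)/x(c,q,a,1)$. The expected number of marks is $v_i$.

Suppose that the counter enters a block and forms record $c$. At that moment $c$ determines the state of $M'$. The expected number of marks in the block, given the past, therefore depends only on $c$. Its product with $e(c)$ is the left side of (4), so it is at most 1.

The first mark raises the counter. The new value and all larger ones are covered by at most $(B-1)L$ disjoint blocks, none of which has been entered earlier. Consequently,
$$v_i\le\big(1+(B-1)L\big)\Pr[\text{some mark}]\le BL\,\Pr[\text{some mark}].$$

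Given the past and the action $a$, but not $\beta$, a step is marked with probability at most $z_i(q,a)$, by (3). Consider the steps at which the running sum of $z_i$, including the current term, is at most 1. Their expected number of marks is at most $\mathbb E\min(1,\sum z_i)$. A mark at any other step requires $\sum z_i>1$, an event whose probability has the same bound. Thus
$$\Pr[\text{some mark}]\le2\,\mathbb E\min\Big(1,\sum z_i\Big).$$
Averaging over $i$ gives $F(\pi)\ge v/(2BL)$. ∎

The counter advances with discoveries rather than with time. This is why the length of a run does not enter the bound.

**Lemma 4.4:** *Consider a system without dead ends, a non-goal state $q$, and a distribution $\mu$ on behaviors under which $q$ can be reached. One can efficiently compute an attempt from $q$, whose patience $D$ is a power of two, such that:*

1. *$\sum_{i,j}\mu_i\mu_j\,\Delta(P_i,P_j)\ge\kappa$, where $\kappa=10^{-7}/(BL)$;*
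2. *$\mu\{i:D_i\ge D/2\}\ge1/2$ for every attainable vector.*

**Proof:** Compute $P^\circ$. For $D=1,2,4,\dots$, apply Lemma 4.3 to attempts of patience $D$ under $P^\circ$. Let $z_i$ compare $P^\circ$ with $P_i$, and append to each successful run a dummy step at which all $z_i$ equal 1. Then $F=\sum_i\mu_iC(P^\circ,P_i)$. Stop at the first $D$ for which $v\ge1/256$.

Suppose that $\mu\{i:D_i\le D\}\ge1/2$ for some attainable vector. Under each such $i$, an attempt that follows $\pi_q$ is abandoned with probability at most $D_i/(2D)\le1/2$. By Cauchy–Schwarz,
$$\Delta(P^\circ,P_i)\ge1-\sqrt{1/2}>1/4.$$
Lemma 4.1 gives $C(P^\circ,P_i)\ge1/64$. So $\sup F\ge1/128$ and $v\ge1/256$.

The search therefore stops. Since it did not stop at $D/2$, assertion 2 holds. (For $D=1$ it holds because all $D_i\ge1$.) Without dead ends, uniformly random actions attain a vector with entries $2^{N^{O(1)}}$, so only polynomially many values of $D$ are tried.

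The computed plan has $F\ge1/(512BL)$. Lemmas 4.1 and 4.2 and the symmetry of $\Delta$ give

$$\sum_j\mu_j\Delta(P_i,P_j)\ge\frac{C(P_i,P^\circ)}{96}\ge\frac{\Delta(P_i,P^\circ)}{1536}\ge\frac{C(P^\circ,P_i)}{9216}.$$

Averaging over $i$ proves assertion 1. ∎

Combining these lemmas, we obtain the main result.

**Theorem 4.5:** *For moderate stochastic systems without dead ends there are two planners, running in time polynomial in $N$ and $t^L$, with the following guarantees for every attainable vector $(D_i)$. Neither planner is given the vector.*

1. *Under every behavior, and for every $0<\delta\le1/2$, the first planner reaches the goal within $O\big(BL\log(s/\delta)\max_iD_i\big)$ steps with probability at least $1-\delta$.*
2. *Given a prior $\nu$, the second planner has Bayes cost $O\big(BL\log s\cdot\sum_i\nu_iD_i\big)$.*

**Proof:** Each planner repeatedly applies Lemma 4.4 at its current state. They differ only in the choice of $\mu$. Let $w_i$ be the product of the probabilities that $P_i$ assigns to the transitions observed so far. The probability of the history under $P_i$ is $w_i$ times a factor that does not depend on $i$.

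The first planner rounds each nonzero $\sqrt{w_i}$ down to a power of two, and takes $\mu$ proportional to the results. If $\mu^*$ is proportional to $\sqrt{w_i}$, then $\mu_i^*\ge\mu_i/2$. Define

$$\Phi_k=\sum_H\Big(\sum_i\sqrt{P_i(H)}\Big)^2,$$

where $H$ ranges over histories consisting of $k$ abandoned attempts. Summing over the abandoned continuations of $H$ multiplies its term by
$$1-\sum_{i,j}\mu_i^*\mu_j^*\,\Delta(P_i,P_j)\le1-\kappa/4.$$
Since $\Phi_0=s^2$, the probability under any behavior that the first $k$ attempts are abandoned is at most $\Phi_k\le s^2e^{-\kappa k/4}$.

Put $D^*=\max_iD_i$. Every patience is at most $2D^*$, so every step ends an attempt with probability at least $1/(4D^*)$. By the Chernoff bound, the probability of making $\lceil8kD^*\rceil$ steps without ending $k$ attempts is at most $e^{-k/4}$. Taking $k=\lceil(4/\kappa)\ln(2s^2/\delta)\rceil$ proves the first assertion.

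The second planner uses the posterior, $\mu_i\propto\nu_iw_i$. Consider one attempt. Let $p_i$ be its probability of success under $P_i$, and let $p=\sum_i\mu_ip_i$. Let $\bar P=\sum_i\mu_iP_i$ be the mixture of the trace distributions, and let $I=\sum_i\mu_i\,\mathrm{KL}(P_i\|\bar P)$ be the information that the trace gives about the behavior. Applying $h$ to trace distributions, we have

$$\Delta(P_i,P_j)\le\frac{p_i+p_j}2+h(P_i,P_j)\le\frac{p_i+p_j}2+2h(P_i,\bar P)+2h(P_j,\bar P).$$

Since $2h\le\mathrm{KL}$, it follows that $\kappa\le p+2I$.

From any point on, at most one attempt succeeds. By the chain rule, the total expected information is at most $\ln s$. Hence, at the start of any attempt, the conditional expected number of remaining attempts is at most
$$A=(1+2\ln s)/\kappa.$$

Fix a power of two $d$. When patience $d$ is first used, the set $\{i:D_i\ge d/2\}$ has posterior probability at least $1/2$. So patience $d$ is used at all with probability at most $2\nu\{i:D_i\ge d/2\}$. Each such attempt has expected length at most $2d$. The Bayes cost is therefore at most

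$$\sum_d2\nu\{i:D_i\ge d/2\}\cdot A\cdot2d\le16A\sum_i\nu_iD_i.\qquad∎$$

Taking $B=2$, or taking $B$ to be a small power of $s$, gives:

**Corollary 4.6:** *In moderate stochastic systems with a reset and finite optimal cost, a planner running in time $N^{O(\log s)}$ achieves the optimal Bayes cost up to a factor $O(\log^2s)$. For every fixed $\varepsilon>0$, a polynomial-time planner achieves it up to a factor $O(s^\varepsilon)$. The same statements hold for the minimax cost.*

Return to the technician of Section 2. Two faults may differ so slightly that telling them apart takes exponentially many trials. The corollary still applies. If the best plan avoids those trials, our planner's expected cost does not include them either.

## 5. On-Line Intractability

We now show that the factor $\log^2s$ in the first part of Theorem 4.5 is nearly optimal. For a deterministic system $S$, let $\mathrm{depth}(S)$ be the least number of steps within which some plan is certain to reach the goal under every behavior.

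In the group Steiner problem on trees, we are given a weighted rooted tree and $s$ groups of vertices. We seek a lightest subtree that contains the root and meets every group. Halperin and Krauthgamer (2003) proved, by a randomized quasi-polynomial reduction from NP, that this problem is hard to approximate within $\log^{2-\varepsilon}s$ for every fixed $\varepsilon>0$.

**Theorem 5.1:** *Fix $\varepsilon>0$. Suppose that a quasi-polynomial-time planner, in every moderate deterministic system $S$ with a reset and under every behavior, reaches the goal within $O(\log^{2-\varepsilon}s)\cdot\mathrm{depth}(S)$ steps with probability at least $1-1/(2s)$. Then NP has randomized quasi-polynomial-time algorithms.*

**Proof:** By the usual rounding of weights and subdivision of edges, we may assume unit weights at the loss of a constant factor.

The states are the vertices of the tree, together with a goal state. The agent starts at the root. It can move along an edge, reset, or *try* the current vertex. Under behavior $i$, trying a vertex of group $i$ leads to the goal, and trying any other vertex does nothing. A subtree of weight $W$ that meets all groups gives $\mathrm{depth}(S)\le3W+1$.

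Simulate the planner, reporting that every try fails, until it has tried a vertex of every group. The simulation agrees with the run under behavior $i$ until the first try in group $i$. By a union bound, with probability at least $1/2$ it ends within $O(W\log^{2-\varepsilon}s)$ steps. The traversed edges then form a feasible subtree of at most that weight. ∎

A planner with factor $\alpha$ for the minimax cost can be restarted $O(\log s)$ times to obtain this level of confidence. Thus $\alpha=\log^{1-\varepsilon}s$ is excluded as well. For expected cost, we leave open the gap between $\log s$ and $\log^2s$.

## 6. Extending the Framework

### 6.1 General Representations

We turn to deterministic systems given by circuits of total size $N\ge2$. States and actions are strings of at most $N$ bits. The behaviors are the $n$-bit strings accepted by a circuit, where $1\le n\le N$. Further circuits compute the transitions and recognize the goal.

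Finding a plan of a given polynomial length is now NP-complete even when the behavior is known. We therefore give the planner an NP oracle, which amounts to a solver for planning with complete information.

**Definition 6.1:** The *radius* $\rho$ of a system is the least number such that, after every history, some plan reaches the goal within $\rho$ steps under all behaviors consistent with that history.

With a reset, $\rho\le\mathrm{depth}(S)+1$. Fix an integer $1\le R\le n$, and put
$$\lambda=2^{\lceil n/R\rceil+1},\qquad m(D)=\lambda N(2D+5).$$

**Lemma 6.1:** *Let $V$ be the set of behaviors consistent with a history, and draw $m(D)$ independent uniform samples from $V$. Except with probability $2^{-ND-3N}$, every continuation of at most $D$ steps that is consistent with no sample is consistent with at most $|V|/\lambda$ members of $V$.*

**Proof:** A possible continuation is determined by its actions and a behavior, so there are at most $2^{ND+1+n}$ of them. A continuation consistent with more than $|V|/\lambda$ behaviors misses all the samples with probability at most $e^{-m(D)/\lambda}$. Apply a union bound. ∎

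**Theorem 6.2:** *For systems of finite radius there is a planner with an NP oracle, running in expected time polynomial in $N$, $\rho$ and $2^{n/R}$, that reaches the goal within $R\rho$ steps. With probability at least $1-2^{-N}$, this holds for all behaviors simultaneously.*

**Proof:** The planner works in rounds. An NP oracle permits uniform sampling of the witnesses of an NP statement in expected polynomial time (Bellare, Goldreich, & Petrank, 2000). Thus the planner can sample from $V$.

In each round it tries $D=1,2,3,\dots$. It draws $m(D)$ fresh samples and looks for a plan of depth $D$ that works for all of them. Such a plan is a table with at most $D\,m(D)$ entries, and can be checked by running each sample. This is Lemma 4.2 of Safra and Tennenholtz. The oracle therefore finds the plan if it exists, which happens for some $D\le\rho$.

The agent follows the table until it reaches the goal or the history disagrees with every sample. In the latter case, Lemma 6.1 shows that $|V|$ falls by a factor of at least $\lambda$. This cannot happen $R$ times, since $\lambda^R>2^n$ and the actual behavior stays in $V$.

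Summing the exceptional probabilities over $D$, over the rounds and over the behaviors gives at most $2^{-3N}R\,2^n\le2^{-N}$. ∎

The proof uses only the fact that a run is efficiently computable from the behavior and the actions. It therefore also covers the dynamic behaviors of Safra and Tennenholtz, with $V$ taken to be the set of consistent initial behaviors.

### 6.2 The Threshold

Let $\mathrm{Gap}_R$ be the following problem. Given a system $S$ with a reset, and $D$ in unary, distinguish $\mathrm{depth}(S)\le D$ from $\mathrm{depth}(S)>R(D+1)$.

**Theorem 6.3:** *$\mathrm{Gap}_R$ can be decided by a $\forall\exists$ computation of length polynomial in $N$, $D$ and $2^{n/R}$. For $R=\lceil n/\log_2N\rceil$ it is $\Pi_2^p$-complete.*

**Proof:** Test whether every list of $m(D)$ behaviors has a plan of depth $D$ from $q_0$. This is true if $\mathrm{depth}(S)\le D$.

Conversely, suppose that it is true. For each $V$, choose a list with the property in Lemma 6.1 for runs from $q_0$. The argument of Theorem 6.2, with a reset after each round, gives $\mathrm{depth}(S)\le R(D+1)$.

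For hardness, take a formula $\forall y\,\exists x\,\varphi$. Let the behavior be $y$. The first step displays $y$, after which action $x$ reaches the goal exactly when $\varphi(x,y)$ holds. The depth is 2 if the formula is true, and infinite otherwise. ∎

**Theorem 6.4:** *A formula $\exists x_1\forall y_1\cdots\exists x_r\forall y_r\,\varphi$ in Boolean variables reduces to $\mathrm{Gap}_R$ with $n\le8rR$, in time polynomial in its size and in $R$. In particular, for every fixed $\varepsilon>0$, approximating the depth within $n^{1-\varepsilon}$ is PSPACE-hard, even with a reset.*

**Proof:** Put $D=r$ and $k=R(r+1)$. A behavior is a pair $(\alpha,\beta)$ of elements of the field of size $2^{k+r+1}$. Thus $n=2(R+1)(r+1)\le8rR$.

The states are the partial assignments $x_1y_1\cdots x_iy_i$. The goals are the complete assignments that satisfy $\varphi$. The agent may reset, or choose the next bit $x_i$. In the latter case the environment appends
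$$y_i=\langle\beta,\alpha^e\rangle\bmod2,$$
where $e<2^{r+1}$ has binary expansion $1x_1\cdots x_i$, and field elements are viewed as bit vectors.

If the formula is true, the winning existential strategy is a plan of depth $r$.

If it is false, run any deterministic plan for $k$ steps against the winning universal strategy. The run does not reach a goal, and it prescribes answers for at most $k$ distinct exponents $e$. Each nonempty subset of these exponents gives a nonzero polynomial $\sum X^e$ with fewer than $2^{r+1}$ roots. There are fewer than $2^k$ such subsets, so some $\alpha$ is a root of none of these polynomials.

For this $\alpha$, the vectors $\alpha^e$ are linearly independent over the two-element field. Hence some $\beta$ produces all the prescribed answers. The plan fails on this behavior, so $\mathrm{depth}(S)>k$.

For the last assertion take $R=(8r)^{\lceil1/\varepsilon\rceil}$. Then $n\le R^{1+\varepsilon}$, and so $R\ge n^{1-\varepsilon}$. ∎

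The exponent $n/R$ in Theorem 6.3 is thus optimal up to a constant, unless quantified formulas in $2r$ variables have $\forall\exists$ computations of length $2^{o(r)}$ times a polynomial.

## 7. Related Work

Our stochastic systems are the multiple-environment Markov decision processes of Raskin and Sankur (2014). With a prior, they are Bayes-adaptive decision processes (Duff, 2002). Chatterjee, Doyen, Raskin and Sankur (2025) and Bordais and Raskin (2026) approximate the probability of success in such systems. They allow dead ends, and their algorithms use at least exponential space when probabilities are in binary. We know of no earlier quasi-polynomial algorithm with a polylogarithmic guarantee for the time to the goal.

The closest approximation results concern deterministic movement and noiseless observations. They include robot localization (Koenig, Mitchell, Mudgal, & Tovey, 2009), adaptive routing (Gupta, Nagarajan, & Ravi, 2017), and travel over uncertain roads (Lim, Hsu, & Lee, 2017). These algorithms plan in a majority or most likely map, and our median behavior is a stochastic counterpart of that idea. The use of group Steiner hardness in Section 5 also comes from this line of work. Gan, Jia and Li (2021) allow noisy tests, but have no states, and their guarantees depend on a separation between hypotheses.

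Weighing cost against information is the idea behind information-directed sampling (Russo & Van Roy, 2018). It also underlies the decision-estimation coefficient (Foster, Kakade, Qian, & Rakhlin, 2021), which uses Hellinger distance from a reference model. That theory gives statistical bounds, and in general assumes that the resulting optimization over plans can be solved. Lemma 4.1 belongs to the family of chain rules for Hellinger distance (see Jayram, 2009).

Lemma 4.3 draws on recursive algorithms for submodular walks (Chekuri & Pál, 2005) and on the rounding of tree-structured linear programs (Garg, Konjevod, & Ravi, 2000). We also recall, without having checked its exact statement, work of Rohwedder and Zenklusen that uses lifted linear programs for submodular decision processes, with guarantees that depend on the horizon. We claim no priority for that technique. Our version indexes its records by discoveries in order to remove the horizon.

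Replanning for a sample of possible worlds was proposed as a practical method by Brafman and Shani (2012). Theorem 6.2 bounds the length of its runs by an $\varepsilon$-net argument (Haussler & Welzl, 1987). Its counterparts in query learning are the halving algorithm with an NP oracle (Bshouty, Cleve, Gavaldà, Kannan, & Tamon, 1996) and the bounds of Hegedüs (1995). The family of behaviors in Theorem 6.4 is the powering construction of Alon, Goldreich, Håstad and Peralta (1992).

## 8. Conclusions

Safra and Tennenholtz asked that a planning system generate plans, represent them concisely, and verify them. They found generation to be intractable. When the agent has a way back, generation becomes feasible at a bounded loss. This holds even for random outcomes and nearly indistinguishable behaviors. For exponentially many deterministic behaviors, a solver for complete information suffices, and the loss it incurs is close to the least possible.

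Two questions remain. Our polylogarithmic guarantee takes quasi-polynomial time, and we do not know whether polynomial time suffices. We also do not know whether the second logarithm is needed for expected cost.

## References

Alon, N., Goldreich, O., Håstad, J., & Peralta, R. (1992). Simple constructions of almost k-wise independent random variables. *Random Structures & Algorithms, 3*.

Altman, E. (1999). *Constrained Markov Decision Processes*. Chapman & Hall.

Bellare, M., Goldreich, O., & Petrank, E. (2000). Uniform generation of NP-witnesses using an NP-oracle. *Information and Computation, 163*.

Bordais, B., & Raskin, J.-F. (2026). Multi-environment MDPs with prior and universal semantics. arXiv:2602.10938.

Brafman, R., & Shani, G. (2012). A multi-path compilation approach to contingent planning. *AAAI*.

Bshouty, N., Cleve, R., Gavaldà, R., Kannan, S., & Tamon, C. (1996). Oracles and queries that are sufficient for exact learning. *JCSS, 52*.

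Chatterjee, K., Doyen, L., Raskin, J.-F., & Sankur, O. (2025). The value problem for multiple-environment MDPs with parity objective. arXiv:2504.15960.

Chekuri, C., & Pál, M. (2005). A recursive greedy algorithm for walks in directed graphs. *FOCS*.

Duff, M. (2002). *Optimal Learning*. Ph.D. thesis, University of Massachusetts Amherst.

Foster, D., Kakade, S., Qian, J., & Rakhlin, A. (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.

Gan, K., Jia, S., & Li, A. (2021). Greedy approximation algorithms for active sequential hypothesis testing. *NeurIPS*.

Garg, N., Konjevod, G., & Ravi, R. (2000). A polylogarithmic approximation algorithm for the group Steiner tree problem. *Journal of Algorithms, 37*.

Gupta, A., Nagarajan, V., & Ravi, R. (2017). Approximation algorithms for optimal decision trees and adaptive TSP problems. *Mathematics of Operations Research, 42*.

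Halperin, E., & Krauthgamer, R. (2003). Polylogarithmic inapproximability. *STOC*.

Haussler, D., & Welzl, E. (1987). ε-nets and simplex range queries. *Discrete & Computational Geometry, 2*.

Hegedüs, T. (1995). Generalized teaching dimensions and the query complexity of learning. *COLT*.

Jayram, T. S. (2009). Hellinger strikes back. *APPROX-RANDOM*.

Koenig, S., Mitchell, J., Mudgal, A., & Tovey, C. (2009). A near-tight approximation algorithm for the robot localization problem. *SIAM Journal on Computing, 39*.

Lim, Z. W., Hsu, D., & Lee, W. S. (2017). Shortest path under uncertainty: Exploration versus exploitation. *UAI*.

Raskin, J.-F., & Sankur, O. (2014). Multiple-environment Markov decision processes. arXiv:1405.4733.

Russo, D., & Van Roy, B. (2018). Learning to optimize via information-directed sampling. *Operations Research, 66*.

Safra, S., & Tennenholtz, M. (1994). On planning while learning. *JAIR, 2*.

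van der Vegt, M., Jansen, N., & Junges, S. (2023). Robust almost-sure reachability in multi-environment MDPs. *TACAS*.
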